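# From Hölder to Lipschitz Stability in Parameterized Variational Inequalities: The Size of the Exceptional Set

Claude

*Autonomous unpublished manuscript*

We study finite dimensional variational inequalities with a locally Lipschitz, not necessarily monotone, mapping and constraints $G(x,u)\in Q$, where $G$ is $C^{1,1}$ and $Q$ is closed and convex. A solution at which Robinson's constraint qualification holds and the regularized gap function grows quadratically is known to be Hölder stable of degree $1/2$ in the parameter $u$. We show that if $Q$ is second order regular, or definable in an o-minimal structure, then outside countably many Lipschitz hypersurfaces of parameters every such solution is locally upper Lipschitz. If, in addition, the mapping is directionally differentiable and $G$ is $C^2$, the same holds for differentiability. The parameterization is arbitrary and multipliers need not be unique. For a general closed convex $Q$, the parameters at which such a solution has a $k$-dimensional set of shadow prices lie on countably many Lipschitz surfaces of codimension $k$, but an example with affine data shows that Lipschitz stability can fail at every parameter of an interval.

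*Key words:* variational inequalities; gap functions; sensitivity analysis; nonunique multipliers; second order regularity; upper Lipschitz continuity; rectifiable sets

*MSC subject classification:* Primary: 90C31; secondary: 49J53, 90C33

**1. Introduction.** This paper concerns the dependence on a parameter $u\in U:=\mathbb R^d$ of the solutions of

$$F(x,u)\in N_{K(u)}(x),\qquad K(u):=\{x\in\mathbb R^n: G(x,u)\in Q\}. \tag{1.1}$$

Here $N_{K(u)}(x)$ is the polar of the contingent cone to $K(u)$ at $x$, and is empty if $x\notin K(u)$. The solution set of (1.1) is denoted by $\mathcal S(u)$. The following assumptions are in force throughout.

(A1) The mapping $F:\mathbb R^n\times U\to\mathbb R^n$ is locally Lipschitz.

(A2) The mapping $G:\mathbb R^n\times U\to\mathbb R^m$ is $C^{1,1}$, i.e., it has a locally Lipschitz derivative.

(A3) The set $Q\subset\mathbb R^m$ is closed and convex.

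Shapiro [17] analyzed (1.1) by means of the regularized gap function. For smooth data, his Theorem 5.1 states that Robinson's constraint qualification and quadratic growth of this function at a solution imply upper Hölder continuity of degree $1/2$. The exponent is sharp. To reach upper Lipschitz continuity, his Theorem 5.2 assumes the strict constraint qualification, which makes the multiplier unique.

Later work has refined such tests at a given point. See Gfrerer and Mordukhovich [8] for cone reducible sets, Benko, Gfrerer, and Outrata [2] for polyhedral sets, Mordukhovich and Sarabi [13] for noncritical multipliers, and Mordukhovich, Nghia, and Pham [12] for full stability. The convex case is surveyed by Mestres, Allibhoy, and Cortés [10].

We ask how often the loss from exponent $1$ to exponent $1/2$ really occurs in a given model. Let $\mathcal Z$ be the set of all pairs $(x,u)$ such that $x\in\mathcal S(u)$ satisfies Robinson's constraint qualification and the growth condition. Both requirements concern a single value of $u$. If $\lambda$ is a multiplier at $(x,u)$, we call $D_xG(x,u)^*\lambda$ the associated normal and $D_uG(x,u)^*\lambda$ a *shadow price*. Our results are as follows.

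(a) For every closed convex $Q$, the parameters at which some point of $\mathcal Z$ has a set of shadow prices of dimension at least $k$ lie on countably many Lipschitz surfaces of codimension $k$ (Theorem 3.1).

(b) Let $Q$ be *finitely curved* (Definition 4.1). This class contains the second order regular convex sets and the convex sets definable in an o-minimal structure, in particular all semialgebraic ones. Then, outside countably many Lipschitz hypersurfaces of parameters, $\mathcal S$ is locally upper Lipschitz at every point of $\mathcal Z$ (Theorem 4.1). Outside a Lebesgue null set it is differentiable at every such point (Theorem 5.1).

(c) Let $F$ be directionally differentiable, $G$ be $C^2$, and $Q$ be second order regular or definable. Then differentiability at the points of $\mathcal Z$ also holds outside countably many Lipschitz hypersurfaces. In the second order regular case the derivative is the unique solution of a linearized system (Theorem 5.2).

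(d) The codimensions in (a) and (b) are optimal (Example 4.1). Statement (b) is false for general convex $Q$, even when $F$ and $G$ are affine and the solution is unique (Theorem 6.1).

For one parameter, the exceptional sets in (a), in (c), and in the first part of (b) are countable. Each exceptional set serves all solutions simultaneously. As in [17], our estimates apply to whatever perturbed solutions exist, and we do not assert their existence or uniqueness.

Statements about typical parameters have come mainly from three sources, none of which is available here.

- *Sard's theorem* applies to sufficiently rich families of sufficiently smooth problems (Spingarn and Rockafellar [18]). Our family is prescribed, and Sard's theorem fails in general for $C^{1,1}$ mappings (Whitney [19]).
- *Definability* of all the data yields generic regularity (Ioffe [9], Drusvyatskiy, Ioffe, and Lewis [6]). Our $F$ and $G$ need not be definable.
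- *Monotonicity* underlies the theorems of Mignot [11], Zajíček [21], and Alberti and Ambrosio [1] on singular sets of monotone operators. It can be used in optimization under strong variational sufficiency, where the optimal value is weakly convex in the parameter (Benko and Rockafellar [3]). Problem (1.1) has no optimal value, and its shadow prices need not be monotone.

Result (a) is a counterpart, for (1.1), of the stratification theorem in [1, 21]. The main step toward all of (a)–(c) is Lemma 3.1. It shows that the Hölder estimate improves itself: $\mathcal Z$ splits into countably many pieces on which the Hölder constant is as small as we please.

The basic comparison estimate is derived in §2. Shadow prices are treated in §3, Lipschitz stability in §4, differentiability in §5, and the counterexample in §6.

We write $z=(x,u)$ and $\pi(z):=u$, and decorate $z$, $x$, and $u$ consistently with primes and subscripts. The Euclidean norm is $|\cdot|$ and the closed unit ball is $\mathbb B$. The symbols $\Pi_V$, $P_K$, and $\sigma(\cdot,S)$ stand for the orthogonal projection onto a subspace $V$, the metric projection onto $K$, and the support function of $S$. The letter $C$ denotes constants that may change from line to line. The multifunction $\mathcal S$ is *locally upper Lipschitz* at $u_0$ for $x_0$ if $|x-x_0|\le C|u-u_0|$ for all $x\in\mathcal S(u)$ with $z$ near $z_0$.

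A subset of $U$ is called *$k$-rectifiable* if it is covered by countably many graphs of Lipschitz maps $V\to V^\perp$ with $\dim V=k$. No null set is discarded in this definition, so $0$-rectifiable means countable.

For second order regularity and the second order tangent sets $T_Q^2$ we follow [4] and [17, Definition 2.2]. A set $Q$ is called second order regular if it is so at each of its points. *Definable* refers to an o-minimal structure on the real field [5].

**2. Preliminary results.** Robinson's constraint qualification at a point $z_0$ with $G(z_0)\in Q$ is the condition

$$D_xG(z_0)\mathbb R^n+T_Q(G(z_0))=\mathbb R^m. \tag{2.1}$$

It has the following standard consequences (see [4, §2.3] and [15, Theorem 6.14]). There are a closed ball $B$ centered at $z_0$ and a constant $c_0$ such that, for $z\in B$,

$$\operatorname{dist}(x,K(u))\le c_0\operatorname{dist}(G(z),Q), \tag{2.2}$$

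and, if $G(z)\in Q$,

$$N_{K(u)}(x)=D_xG(z)^*N_Q(G(z)),\qquad |\lambda|\le c_0|D_xG(z)^*\lambda|\quad\forall\lambda\in N_Q(G(z)). \tag{2.3}$$

Let $\ell$ be a Lipschitz constant of $F$, $G$, and $DG$ on $B$. For $z,z'\in B$ and $\lambda\in N_Q(G(z))$, convexity of $Q$ and Taylor's formula give

$$\langle DG(z)^*\lambda,z'-z\rangle\le|\lambda|\big(\operatorname{dist}(G(z'),Q)+\tfrac{\ell}{2}|z'-z|^2\big). \tag{2.4}$$

If also $\lambda'\in N_Q(G(z'))$, then adding two such inequalities yields

$$\langle DG(z)^*\lambda-DG(z')^*\lambda',z-z'\rangle\ge-\tfrac{\ell}{2}(|\lambda|+|\lambda'|)|z-z'|^2. \tag{2.5}$$

**Definition 2.1.** A point $z_0$ belongs to $\mathcal Z$ if $x_0\in\mathcal S(u_0)$, condition (2.1) holds, and for some $C$,

$$|x-x_0|\le C\operatorname{dist}\big(F(x,u_0),N_{K(u_0)}(x)\big)\quad\text{for all }x\in K(u_0)\text{ near }x_0. \tag{2.6}$$

This agrees with the description of $\mathcal Z$ in §1. To see it, write $K=K(u_0)$ and $F(x)=F(x,u_0)$, and consider the gap function of [17],

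$$\gamma_\kappa(x):=\inf_{x'\in K\cap V}\big\{\langle F(x),x-x'\rangle+\tfrac{\kappa}{2}|x-x'|^2\big\}.$$

For convex $K$ the next fact is well known; cf. Facchinei and Pang [7, Chapter 10].

**Proposition 2.1.** *Let $x_0\in\mathcal S(u_0)$ satisfy* (2.1)*, let $V$ be a sufficiently small closed ball around $x_0$, and let $\kappa$ be sufficiently large. Then* (2.6) *holds iff there is $c>0$ such that $-\gamma_\kappa(x)\ge c|x-x_0|^2$ for all $x\in K$ near $x_0$.*

**Proof.** By (2.3) and (2.4) there is $\alpha$ such that $\langle y,x'-x\rangle\le\alpha|y||x'-x|^2$ for $x,x'\in K\cap V$ and $y\in N_K(x)$. Put $\beta:=1+\max_V|F|$ and take $\kappa\ge2\alpha\beta+1$. If $y$ is the projection of $F(x)$ onto $N_K(x)$, then $|y|\le\beta$, and so

$$-\gamma_\kappa(x)\le\sup_{s\ge0}\{s|F(x)-y|-s^2/2\}=\tfrac12|F(x)-y|^2.$$

Thus quadratic growth implies (2.6).

Conversely, let $x'$ attain the infimum defining $\gamma_\kappa(x)$. For $x=x_0$ the only minimizer is $x_0$, so $x'\to x_0$ as $x\to x_0$. For $x\in K$ near $x_0$ we therefore have $y':=F(x)+\kappa(x-x')\in N_K(x')$ and $|y'|\le\beta$. Hence

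$$-\gamma_\kappa(x)=\langle y',x'-x\rangle+\tfrac{\kappa}{2}|x'-x|^2\ge\tfrac12|x'-x|^2.$$

Applying (2.6) at $x'$ gives $|x'-x_0|\le C|x'-x|$. Consequently $|x-x_0|\le C|x'-x|$, and quadratic growth follows. □

**Remark 2.1.** Suppose that (2.1) holds, $G$ is $C^2$, $Q$ is second order regular, and $F$ is directionally differentiable. By [17, Theorem 3.1], quadratic growth is then equivalent to condition (C2) of that paper, which says that the homogeneous linearized system has only the zero solution. So $\mathcal Z$ may contain saddle points and unstable equilibria as well as minimizers.

We shall need solutions of tilted problems. Let $\mathcal T$ be the set of triples $(z,v,w)$ for which there is $\lambda\in N_Q(G(z))$ with

$$D_xG(z)^*\lambda=F(z)+v,\qquad D_uG(z)^*\lambda=w.$$

Let $\mathcal T_\delta(z_0)$ consist of the triples in $\mathcal T$ with $|z-z_0|\le\delta$ and $|v|\le\delta$. The set of shadow prices at $z$ is

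$$W(z):=\{w:(z,0,w)\in\mathcal T\}.$$

For $z_0\in\mathcal Z$ it is nonempty, convex, and compact. The multipliers are locally bounded by (2.3), and $N_Q$ has a closed graph. Hence for each $\eta>0$ there is $r>0$ such that

$$\operatorname{dist}(w,W(z_0))\le\eta\quad\text{for all }(z,v,w)\in\mathcal T_r(z_0). \tag{2.7}$$

The next lemma compares a perturbed solution with a tilted solution of the unperturbed problem. The use of projections for this purpose is classical (cf. Yen [20] and [8]). What matters below is that the shadow prices are kept in the estimate.

**Lemma 2.1.** *Let $z_0\in\mathcal Z$. There are $c\ge1$ and $\delta>0$ such that $W(z)\ne\varnothing$ whenever $x\in\mathcal S(u)$ and $|z-z_0|\le\delta$, and every $(z,v,w)\in\mathcal T_\delta(z_0)$ has the following properties.*

(i) *We have $|w|\le c$ and, for all $w_0\in W(z_0)$,*

$$\langle w_0-w,u-u_0\rangle\le c(|z-z_0|^2+|v|^2). \tag{2.8}$$

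(ii) *There is $(\tilde z,\tilde v,\tilde w)\in\mathcal T$ with $\tilde z=(\tilde x,u_0)$ and $|\tilde w|\le c$ such that*

$$|x-x_0|^2+|\tilde x-x_0|^2+|\tilde v|^2\le c\big([\langle w-\tilde w,u-u_0\rangle]_++|u-u_0|^2+|v|^2\big). \tag{2.9}$$

**Proof.** Nonemptiness of $W(z)$ and assertion (i) follow from (2.3), (2.5), and the Lipschitz continuity of $F$.

For (ii), let $2r$ be the radius of $B$. Put $\beta:=2+\max_B|F|$ and $c_1:=\ell c_0\beta$, and fix $\tau>0$ with $1/\tau\ge c_1+1$ and $2\tau\beta\le r$. Take $\delta\le\min\{1,r\}$ so small that, by (2.2), $\operatorname{dist}(x,K(u_0))\le\tau$.

Set $y:=F(z)+v$ and let $\tilde x$ be a point of $K(u_0)$ nearest to $x+\tau y$. Then

$$\tilde y:=y+(x-\tilde x)/\tau\in N_{K(u_0)}(\tilde x),\qquad|\tilde y|\le|y|+1\le\beta.$$

In particular $|\tilde x-x|\le2\tau\beta$, so $\tilde z:=(\tilde x,u_0)\in B$. By (2.3) there is a triple $(\tilde z,\tilde v,\tilde w)\in\mathcal T$ with $F(\tilde z)+\tilde v=\tilde y$, and the multipliers of both triples have norm at most $c_0\beta$. Inequality (2.5) reads

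$$-\tau^{-1}|x-\tilde x|^2+\langle w-\tilde w,u-u_0\rangle\ge-c_1(|x-\tilde x|^2+|u-u_0|^2).$$

Therefore

$$|x-\tilde x|^2\le\langle w-\tilde w,u-u_0\rangle+c_1|u-u_0|^2. \tag{2.10}$$

Since $w$ and $\tilde w$ are bounded, $\tilde x$ is as close to $x_0$ as we wish when $\delta$ is small. Hence (2.6) gives $|\tilde x-x_0|\le C|\tilde v|$. Finally,

$$|\tilde v|\le|v|+(\ell+\tau^{-1})|x-\tilde x|+\ell|u-u_0|.$$

Together with (2.10), these estimates give (2.9). □

For $v=0$, inequality (2.9) contains the Hölder estimate of [17, Theorem 5.1].

We shall repeatedly split a set by attaching to each of its points finitely many *labels*, drawn from countable families, and grouping the points with equal labels. No measurability is involved. The pieces are then handled by the following familiar cone criterion.

**Lemma 2.2.** *Let $A\subset\mathbb R^n\times U$ and $0\le k<d$. Suppose that to each $z\in A$ corresponds a subspace $V(z)\subset U$ of dimension at most $k$ such that*

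$$\operatorname{dist}(u'-u,V(z))\le\tfrac14|u'-u|\quad\text{for all }z,z'\in A.$$

*Then $\pi(A)$ is $k$-rectifiable.*

**Proof.** Enlarge each $V(z)$ to dimension $k$. Split $A$ into finitely many parts, on each of which $\|\Pi_{V(z)}-\Pi_V\|\le1/4$ for a fixed $k$-dimensional subspace $V$. Within one part, each difference $p=u'-u$ satisfies $|p-\Pi_Vp|\le|p|/2$, and hence $|p-\Pi_Vp|\le|\Pi_Vp|$. The image of this part under $\pi$ is thus the graph of a Lipschitz map on a subset of $V$, and this map extends to $V$. □

**3. Shadow prices.** In this section $Q$ is an arbitrary closed convex set. The left-hand side of (2.9) controls $|x-x_0|$, which does not depend on the choice of $w\in W(z)$. We may therefore use the most favorable shadow price.

**Lemma 3.1.** *For every $\varepsilon>0$, the set $\mathcal Z$ is a countable union of sets $A$ such that, for all $z,z'\in A$ and $w_1,w_2\in W(z)$,*

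$$|z'-z|^2\le\varepsilon|u'-u|, \tag{3.1}$$

$$\langle w_1-w_2,u'-u\rangle\le\varepsilon|u'-u|. \tag{3.2}$$

**Proof.** Label $z\in\mathcal Z$ by an integer $j$ such that Lemma 2.1 holds at $z$ with $c=j$ and $\delta=1/j$, and put $\eta:=\varepsilon/(7j^2)$. Label it further by a rational $r>0$ for which (2.7) holds at $z$, and by a finite set of rational points within Hausdorff distance $\eta$ of $W(z)$. Split each class into countably many sets $A$ of diameter at most $\rho$, where

$$\rho\le\min\{1/j,\eta\},\qquad j(2j\rho+\rho^2)\le r^2.$$

Take $z,z'\in A$ and put $p:=u'-u$. The Hausdorff distance between $W(z)$ and $W(z')$ is at most $2\eta$. Choose $w'$ to minimize $\langle\cdot,p\rangle$ over $W(z')$, and apply Lemma 2.1(ii) at $z$ to the triple $(z',0,w')$.

By (2.9) and the choice of $\rho$, the resulting triple $(\tilde z,\tilde v,\tilde w)$ lies in $\mathcal T_r(z)$. Thus

$$\tilde w\in W(z)+\eta\mathbb B\subset W(z')+3\eta\mathbb B,$$

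and the minimality of $w'$ gives $\langle w'-\tilde w,p\rangle\le3\eta|p|$. A second use of (2.9) yields $|x'-x|^2\le4j\eta|p|$. Hence $|z'-z|^2\le5j\eta|p|$, which proves (3.1).

Now (2.8) gives $\langle w_1-w',p\rangle\le5j^2\eta|p|$. Since $w_2\in W(z')+2\eta\mathbb B$, we also have $\langle w'-w_2,p\rangle\le2\eta|p|$. Adding these inequalities proves (3.2). □

**Theorem 3.1.** *Under* (A1)–(A3)*, for $k=1,\dots,d$ the set*

$$\pi\{z\in\mathcal Z:\dim W(z)\ge k\}$$

*is $(d-k)$-rectifiable. If $z_0\in\mathcal Z$ and $W(z_0)$ is a singleton, then $|x-x_0|=o(|u-u_0|^{1/2})$ as $u\to u_0$, uniformly over $x\in\mathcal S(u)$ in a neighborhood of $x_0$.*

**Proof.** If $\dim W(z)\ge k$, then for some integer $i$ the set $W(z)-W(z)$ contains the ball of radius $1/i$ of a $k$-dimensional subspace $Y(z)$. Label $z$ by $i$. Intersect the points with this label with the sets of Lemma 3.1 for $\varepsilon=1/(4i)$. On each intersection, (3.2) gives $|\Pi_{Y(z)}(u'-u)|\le|u'-u|/4$. Lemma 2.2 applies with $V(z)=Y(z)^\perp$.

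For the last assertion, use (2.9) with $v=0$. As $u\to u_0$, it shows that $x\to x_0$, $\tilde x\to x_0$, and $\tilde v\to0$. Then $w-\tilde w\to0$ by (2.7), and (2.9) gives the claim. □

**4. Upper Lipschitz continuity of solutions.** For $b\in Q$ consider the directions along which $Q$ has finite curvature,

$$L_Q(b):=\{e\in\mathbb R^m:\operatorname{dist}(b+te,Q)=O(t^2)\text{ as }t\to0\},$$

where $t$ takes both signs. Since $\operatorname{dist}(\cdot,Q)$ is convex, $L_Q(b)$ is a linear subspace. Expanding in a basis and using convexity again, we find $c_b$ such that

$$\operatorname{dist}(b+e,Q)\le c_b|e|^2\quad\text{for all }e\in L_Q(b). \tag{4.1}$$

It follows that $L_Q(b)\subset N_Q(b)^\perp$. For $z\in\mathcal Z$ define the subspace

$$E(z):=\{p\in U:D_uG(z)p\in D_xG(z)\mathbb R^n+L_Q(G(z))\}.$$

The equality $E(z)=U$ is a nondegeneracy condition relative to the given parameterization. It does not force the multiplier to be unique. The following pointwise estimate shows that square root behavior is confined to directions transversal to $E(z)$.

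**Proposition 4.1.** *Let $z_0\in\mathcal Z$, $w_0\in W(z_0)$, and $E:=E(z_0)$. There are $c,\delta>0$ such that, for all $(z,v,w)\in\mathcal T_\delta(z_0)$,*

$$|x-x_0|+|\Pi_E(w-w_0)|\le c\big(|u-u_0|+|v|+\operatorname{dist}(u-u_0,E)^{1/2}\big). \tag{4.2}$$

**Proof.** Choose a linear map $\Xi:E\to\mathbb R^n$ such that $\eta_p:=(\Xi p,p)$ satisfies $DG(z_0)\eta_p\in L_Q(G(z_0))$. By (4.1), $\operatorname{dist}(G(z_0+\eta_p),Q)\le C|p|^2$ for small $p\in E$.

Put $\Delta:=z-z_0$, $\nu:=(F(z)+v,w)$, and $\nu_0:=(F(z_0),w_0)$. Two applications of (2.4) give

$$\langle\nu,\eta_p-\Delta\rangle\le C(|p|^2+|\Delta|^2),\qquad\langle\nu_0,\Delta\rangle\le C|\Delta|^2.$$

Moreover $\langle\nu_0,\eta_p\rangle=0$, because multipliers at $z_0$ are orthogonal to $L_Q(G(z_0))$. Consequently,

$$\langle\nu-\nu_0,\eta_p\rangle\le\langle\nu-\nu_0,\Delta\rangle+C(|p|^2+|\Delta|^2).$$

The $x$-component of $\nu-\nu_0$ has norm at most $\ell|\Delta|+|v|$. Therefore

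$$\langle w-w_0,p\rangle\le\langle w-w_0,u-u_0\rangle+C(|p|^2+|\Delta|^2+|v|^2). \tag{4.3}$$

Let $a:=|\Pi_E(w-w_0)|$ and $s:=\operatorname{dist}(u-u_0,E)^{1/2}$. As $w$ is bounded, $\langle w-w_0,u-u_0\rangle\le a|\Delta|+Cs^2$. If $a>0$, take in (4.3) the vector $p$ of length $t$ in the direction of $\Pi_E(w-w_0)$, where $t>2(|\Delta|+|v|+s)$ is small. This gives $at\le at/2+Ct^2$. Letting $t$ decrease to its lower bound, we obtain

$$|\Pi_E(w-w_0)|\le C(|z-z_0|+|v|+s). \tag{4.4}$$

After shrinking $\delta$, estimate (4.4) also applies to the triple $(\tilde z,\tilde v,\tilde w)$ of Lemma 2.1, for which $s$ is replaced by $0$. Let $X^2$ denote the left-hand side of (2.9), and let $R:=|u-u_0|+|v|+s$. Splitting $u-u_0$ along $E$ and $E^\perp$, we get

$$\langle w-\tilde w,u-u_0\rangle\le C|u-u_0|(X+R)+Cs^2.$$

Hence (2.9) gives $X^2\le CRX+CR^2$, so $X\le CR$. Combined with (4.4), this is (4.2). □

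It remains to show that $E(z)$ is rarely a proper subspace. Here we need a hypothesis on $Q$.

**Definition 4.1.** The set $Q$ is *finitely curved* if it is a countable union of sets $Y$ such that, for each $b\in Y$,

$$\operatorname{dist}(b'-b,L_Q(b))=O(|b'-b|^2)\quad\text{as }b'\to b,\ b'\in Y. \tag{4.5}$$

**Proposition 4.2.** *A closed convex set $Q$ is finitely curved in each of the following cases.*

(i) *It is a countable union of $C^{1,1}$ submanifolds. This holds if $Q$ is definable.*

(ii) *We have $L_Q(b)=N_Q(b)^\perp$ for every $b\in Q$. This holds if $Q$ is second order regular.*

**Proof.** (i) If $Y\subset Q$ is a $C^{1,1}$ submanifold, then its tangent space at $b$ lies in $L_Q(b)$, and (4.5) follows. A definable set is a finite union of $C^2$ submanifolds [5].

(ii) Second order regularity implies $T_Q^2(b,e)\ne\varnothing$ for all $e\in T_Q(b)$; see [17, §2]. If $e\in N_Q(b)^\perp$, then $\pm e\in T_Q(b)$, and hence $e\in L_Q(b)$. This proves the second statement.

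For the first statement, put $N(b):=N_Q(b)\cap\mathbb B$ and $S:=\operatorname{span}N(b)=L_Q(b)^\perp$. Points with $S=\{0\}$ satisfy (4.5) trivially. At any other point choose a basis $\nu_1,\dots,\nu_l$ of $S$ and a rational $\eta>0$ with $\nu_i+\eta(\mathbb B\cap S)\subset N(b)$. Label $b$ by $\eta$ and by a finite set of rational points within Hausdorff distance $\eta/2$ of $N(b)$.

Let $b'\ne b$ have the same labels. Then $N(b)\subset N(b')+\eta\mathbb B$, and so

$$\nu_i+\eta(\mathbb B\cap S)\subset\Pi_SN(b')+\eta(\mathbb B\cap S).$$

Comparing support functions shows that $\nu_i\in\Pi_SN(b')$. Thus $\nu':=\nu_i+e\in N(b')$ for some $e\in L_Q(b)$.

Put $\Delta:=b'-b$. If $e\ne0$, then (4.1) gives $\langle\nu',te/|e|-\Delta\rangle\le c_bt^2$ for $t>0$. Since $\langle\nu_i,e\rangle=0$ and $\langle\nu_i,\Delta\rangle\le0$, it follows that $t|e|\le|e||\Delta|+c_bt^2$. The choice $t=2|\Delta|$ yields $|e|\le4c_b|\Delta|$. Finally, $\langle\nu',\Delta\rangle\ge0$ gives

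$$0\ge\langle\nu_i,\Delta\rangle\ge-|e||\Delta|\ge-4c_b|\Delta|^2.$$

This holds for every $i$, so $|\Pi_S\Delta|=O(|\Delta|^2)$, which is (4.5). □

Case (i) covers, for instance, the semidefinite, copositive, hyperbolicity, power, and exponential cones, whether or not they are second order regular.

**Theorem 4.1.** *Suppose that* (A1)–(A3) *hold and $Q$ is finitely curved. Then for $k=1,\dots,d$ the set*

$$\pi\{z\in\mathcal Z:\operatorname{codim}E(z)\ge k\}$$

*is $(d-k)$-rectifiable. In particular, there is a $(d-1)$-rectifiable set $\Sigma\subset U$ with the following property. If $z_0\in\mathcal Z$ and $u_0\notin\Sigma$, then $W(z_0)=\{w_0\}$ is a singleton, and for some $c,\delta>0$,*

$$|x-x_0|+|w-w_0|\le c(|u-u_0|+|v|)\quad\text{for all }(z,v,w)\in\mathcal T_\delta(z_0). \tag{4.6}$$

*Consequently $\mathcal S$ is locally upper Lipschitz at $u_0$ for $x_0$.*

**Proof.** Label $z\in\mathcal Z$ by one of the sets $Y$ of Definition 4.1 that contains $b:=G(z)$. As $z'\to z$ with $G(z')\in Y$, condition (4.5) and Taylor's formula give

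$$\operatorname{dist}\big(DG(z)(z'-z),L_Q(b)\big)=O(|z'-z|^2).$$

Hence $z'-z$ lies within $O(|z'-z|^2)$ of the subspace $DG(z)^{-1}L_Q(b)$, whose image under $\pi$ is $E(z)$. We can therefore label $z$ also by an integer $i$ such that

$$\operatorname{dist}(u'-u,E(z))\le i|z'-z|^2\quad\text{whenever }G(z')\in Y,\ |z'-z|\le1/i.$$

Intersect each class with the sets of Lemma 3.1 for $\varepsilon=1/(4i)$, and subdivide into sets of diameter at most $1/i$. On each resulting set, (3.1) yields

$$\operatorname{dist}(u'-u,E(z))\le\tfrac14|u'-u|.$$

Apply Lemma 2.2 to the points with $\dim E(z)\le d-k$. This proves the first assertion. The others follow by taking $k=1$ and using Proposition 4.1 with $E=U$. □

**Example 4.1.** Let $a_1,a_2,\dots$ be any real numbers. Choose $g\in C^\infty(\mathbb R)$ with $g(s)=a_i+(s-i)^2$ near each positive integer $i$. For $x=(s,t)$ and $u\in\mathbb R$ put

$$F:=(0,-1),\qquad G(x,u):=(g(s)-u-t,\ u-g(s)-t),\qquad Q:=\mathbb R^2_-.$$

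Then $K(u)=\{t\ge|g(s)-u|\}$, and (2.1) holds at every feasible point. Near $(i,0)$ the set $K(a_i)$ is $\{t\ge(s-i)^2\}$, so $z_i:=((i,0),a_i)\in\mathcal Z$. We have $W(z_i)=[-1,1]$ and $E(z_i)=\{0\}$.

For $u>a_i$ near $a_i$, the points $(i\pm\sqrt{u-a_i},0)$ are solutions. Thus Lipschitz stability can fail at every point of a prescribed countable set. Products of $k$ copies, with $d-k$ dummy parameters, show that the dimension $d-k$ in Theorems 3.1 and 4.1 cannot be lowered.

**5. Differentiability of solutions.** We say that $\mathcal S$ is *differentiable* at $u_0$ for $x_0$ if there are a linear map $M:U\to\mathbb R^n$ and a neighborhood $V$ of $x_0$ such that

$$x=x_0+M(u-u_0)+o(|u-u_0|)\quad\text{uniformly over }x\in\mathcal S(u)\cap V. \tag{5.1}$$

Put $\mathcal Z_1:=\{z\in\mathcal Z:E(z)=U\}$. Estimate (4.6) holds at every point of $\mathcal Z_1$, and we take its $\delta$ no larger than that of Lemma 2.1. Our first result follows by Stepanov's classical argument.

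**Theorem 5.1.** *Suppose that* (A1)–(A3) *hold and $Q$ is finitely curved. Then for almost every $u_0\in U$, the multifunction $\mathcal S$ is differentiable at $u_0$ for every $x_0$ with $(x_0,u_0)\in\mathcal Z$.*

**Proof.** By Theorem 4.1 it suffices to consider $\mathcal Z_1$. Cover it by countably many subsets $A$, each with common constants $c,\delta$ in (4.6) and diameter at most $\delta/2$. Such a set is the graph over $\pi(A)$ of a Lipschitz map, which we extend to a Lipschitz map $f$ on $U$.

Apply Rademacher's theorem to $f$ and Lebesgue's density theorem to the closure of $\pi(A)$. For all $u_0\in\pi(A)$ outside a null set, $f$ is differentiable at $u_0$ and $\operatorname{dist}(u,\pi(A))=o(|u-u_0|)$.

Let $z_0=(f(u_0),u_0)$, and let $x\in\mathcal S(u)$ with $|z-z_0|\le\delta/2$. Estimate (4.6) at the points of $A$ gives $|x-f(u')|\le c|u-u'|$ for all $u'\in\pi(A)$. Hence $|x-f(u)|\le C\operatorname{dist}(u,\pi(A))$, and (5.1) holds with $M=Df(u_0)$. □

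Every Lipschitz map $f$ is the solution map of the unconstrained problem with $F(x,u)=f(u)-x$. A smaller exceptional set therefore requires more of the data. We now assume:

(B1) The mapping $F$ is directionally differentiable and $G$ is twice continuously differentiable.

(B2) The set $Q$ is second order regular or definable.

Let $\mathcal K:=G^{-1}(Q)\subset\mathbb R^n\times U$. Condition (2.1) implies Robinson's constraint qualification for this joint system. So, near a point $z_0$ satisfying (2.1), we have $N_{\mathcal K}(z)=DG(z)^*N_Q(G(z))$, and $(z,v,w)\in\mathcal T$ means that $(F(z)+v,w)\in N_{\mathcal K}(z)$.

Moreover, $\mathcal K$ is prox-regular at $z_0$. Hence $P_{\mathcal K}$ is single valued and Lipschitz near $z_0$, and for $z$ near $z_0$ and small $\nu$ we have $P_{\mathcal K}(z+\nu)=z$ iff $\nu\in N_{\mathcal K}(z)$; see [16] and [17, §§2 and 4].

Let $\nu_0\in N_{\mathcal K}(z_0)$, $b_0:=G(z_0)$, and $\Lambda:=\{\lambda\in N_Q(b_0):DG(z_0)^*\lambda=\nu_0\}$. When $Q$ is second order regular, define the *sigma term*

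$$\phi(\eta):=\sup_{\lambda\in\Lambda}\big\{\langle\lambda,D^2G(z_0)(\eta,\eta)\rangle-\sigma\big(\lambda,T_Q^2(b_0,DG(z_0)\eta)\big)\big\} \tag{5.2}$$

if $DG(z_0)\eta\in T_Q(b_0)$ and $\langle\nu_0,\eta\rangle=0$, and put $\phi(\eta):=+\infty$ otherwise. This function becomes convex after adding a large multiple of $|\eta|^2$, and $\partial\phi$ is defined accordingly [17, §3].

**Lemma 5.1.** *Suppose that* (B1) *and* (B2) *hold, $z_0$ satisfies* (2.1)*, and $\nu_0\in N_{\mathcal K}(z_0)$. Then for all small $\tau>0$ the projection $P_{\mathcal K}$ is directionally differentiable at $a_0:=z_0+\tau\nu_0$. If $Q$ is second order regular, then $P'_{\mathcal K}(a_0;\xi)$ is the unique minimizer of $\eta\mapsto|\xi-\eta|^2+\tau\phi(\eta)$.*

**Proof.** The second order regular case is known; see [4, §4.7.3], or [17, Lemma 3.1 and (4.7)].

Let $Q$ be definable. Denote by $\hat G$ the second order Taylor polynomial of $G$ at $z_0$, and put $\hat{\mathcal K}:=\hat G^{-1}(Q)$. This set is definable, satisfies the same constraint qualification at $z_0$, and has the same normal cone there. For small $\tau$, both $P_{\mathcal K}$ and $P_{\hat{\mathcal K}}$ are Lipschitz near $a_0$ and send $a_0$ to $z_0$. The second projection is definable, so it is directionally differentiable by the monotonicity theorem [5].

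For $a$ near $a_0$ put $t:=|a-a_0|$, $z:=P_{\mathcal K}(a)$, and $\hat z:=P_{\hat{\mathcal K}}(a)$. Both points are within $O(t)$ of $z_0$. Thus $\operatorname{dist}(G(\hat z),Q)$ and $\operatorname{dist}(\hat G(z),Q)$ are $o(t^2)$. For small $t$, the normals $a-z$ and $a-\hat z$ have multipliers of norm at most $C\tau$, with $C$ independent of $\tau$. By (2.4), applied to $G$ and to $\hat G$,

$$|z-\hat z|^2=\langle a-z,\hat z-z\rangle+\langle a-\hat z,z-\hat z\rangle\le C\tau|z-\hat z|^2+o(t^2).$$

For small $\tau$ this gives $z-\hat z=o(t)$. So $P_{\mathcal K}$ has the same directional derivatives at $a_0$ as $P_{\hat{\mathcal K}}$. □

The second step of the next proof is a variant of arguments used for directionally differentiable functions; cf. Zajíček [22].

**Theorem 5.2.** *Suppose that* (A1)–(A3)*,* (B1)*, and* (B2) *hold. There is a $(d-1)$-rectifiable set $\Sigma'\subset U$ with the following property. If $z_0\in\mathcal Z$ and $u_0\notin\Sigma'$, then $W(z_0)=\{w_0\}$ and there are linear maps $M$ and $N$ such that*

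$$x=x_0+M(u-u_0)+o(|u-u_0|),\qquad w=w_0+N(u-u_0)+o(|u-u_0|), \tag{5.3}$$

*uniformly over $x\in\mathcal S(u)$ near $x_0$ and $w\in W(x,u)$.*

*If $Q$ is second order regular, then for every $p\in U$ the pair $(h,q)=(Mp,Np)$ is the unique solution of*

$$2\big(F'(z_0;(h,p)),\,q\big)\in\partial\phi(h,p), \tag{5.4}$$

*where $\phi$ is given by* (5.2) *with $\nu_0=(F(z_0),w_0)$.*

**Proof.** By Proposition 4.2 and Theorem 4.1, it suffices to treat $z_0\in\mathcal Z_1$. Put $\omega_0:=(z_0,w_0)$ and label $z_0$ by a sufficiently small rational $\tau>0$. The mapping

$$H(z,w):=z-P_{\mathcal K}\big(z+\tau(F(z),w)\big)$$

is single valued and Lipschitz near $\omega_0$, and there it vanishes exactly when $(z,0,w)\in\mathcal T$. By Lemma 5.1 it has a directional derivative $H'_0(\cdot)$ at $\omega_0$. Since $H$ is Lipschitz, the difference quotients converge uniformly on bounded sets. We write directions as $(h,p,q)$, corresponding to $(x,u,w)$.

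*Step 1. If $H_0'(h,0,q)=0$, then $h=0$ and $q=0$.* Let $(z_t,w_t):=\omega_0+t(h,0,q)$ and $r_t:=H(z_t,w_t)$, so that $r_t=o(t)$. By the definition of $H$,

$$(F(z_t),w_t)+r_t/\tau\in N_{\mathcal K}(z_t-r_t).$$

This is an element of $\mathcal T$ with tilt $o(t)$, parameter $u_0+o(t)$, primal point $x_0+th+o(t)$, and shadow price $w_0+tq+o(t)$. Estimate (4.6) gives $t(|h|+|q|)=o(t)$, as claimed.

*Step 2. The exceptional set.* The set

$$\mathcal L(z_0):=\{\eta:H_0'(\xi+\eta)=H_0'(\xi)\ \text{for all }\xi\}$$

is an additive group, and it is a cone because $H_0'$ is positively homogeneous. So it is a linear subspace. Let $V(z_0)\subset U$ be its image under $(h,p,q)\mapsto p$. We show that $\pi\{z_0\in\mathcal Z_1:V(z_0)\ne U\}$ is $(d-1)$-rectifiable.

Label such a point by rational constants $c,\delta$ for (4.6). The compact set

$$D(z_0):=\{(h,p,q):|p|=1,\ |h|+|q|\le c,\ \operatorname{dist}(p,V(z_0))\ge1/4\}$$

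does not meet $\mathcal L(z_0)$. By compactness there are rationals $R,\varepsilon>0$ such that

$$\max_{|\xi|\le R}|H_0'(\xi+\eta)-H_0'(\xi)|>4\varepsilon\quad\text{for all }\eta\in D(z_0). \tag{5.5}$$

Next choose a polynomial mapping $\Theta$ with rational coefficients and a rational $r>0$ such that

$$|t^{-1}H(\omega_0+t\xi)-\Theta(\xi)|\le\varepsilon\quad\text{for }0<t\le r,\ |\xi|\le R+c+1. \tag{5.6}$$

Add $R,\varepsilon,\Theta,r$ to the labels, and split each class into sets $A$ of diameter at most $\min\{\delta,r\}$.

Let $z_0,z_1\in A$ with $t:=|u_1-u_0|>0$. Put $\omega_1:=(z_1,w_1)$, where $W(z_1)=\{w_1\}$, and $\eta=(h,p,q):=(\omega_1-\omega_0)/t$. Then $|p|=1$, and $|h|+|q|\le c$ by (4.6). The mapping $H$ is the same for both points, and

$$\omega_1+t\xi=\omega_0+t(\xi+\eta).$$

Using (5.6) at both points, we get $|\Theta(\xi+\eta)-\Theta(\xi)|\le2\varepsilon$ for $|\xi|\le R$. Letting $t\downarrow0$ in (5.6) shows that $H_0'$ is within $\varepsilon$ of $\Theta$. Hence $|H_0'(\xi+\eta)-H_0'(\xi)|\le4\varepsilon$ for $|\xi|\le R$.

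By (5.5), $\eta\notin D(z_0)$. This means that $\operatorname{dist}(u_1-u_0,V(z_0))<|u_1-u_0|/4$, and Lemma 2.2 applies. Let $\Sigma'$ be the union of $\Sigma$ and the set just estimated.

*Step 3. The derivative.* Suppose that $V(z_0)=U$. Choose linear maps $M,N$ with $(Mp,p,Np)\in\mathcal L(z_0)$ for all $p$. Then

$$H_0'(h,p,q)=H_0'(h-Mp,\,0,\,q-Np).$$

By Step 1, this vanishes iff $h=Mp$ and $q=Np$.

Take any sequence of solutions $x_k\in\mathcal S(u_k)$ near $x_0$, with $u_k\to u_0$, $u_k\ne u_0$, and $w_k\in W(z_k)$. By (4.6) the quotients $((z_k,w_k)-\omega_0)/|u_k-u_0|$ are bounded. Each of their cluster points is a zero of $H_0'$. This proves (5.3).

Finally, let $Q$ be second order regular and write $\eta=(h,p)$. By Lemma 5.1, $H_0'(h,p,q)=0$ iff $\eta$ minimizes

$$\eta'\mapsto|\eta+\tau(F'(z_0;\eta),q)-\eta'|^2+\tau\phi(\eta').$$

This function is convex because $\tau$ is small, and its optimality condition at $\eta$ is (5.4). □

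**Remark 5.1.** Since $W(z_0)$ is a singleton, the set $\Lambda$ in (5.2) is the whole multiplier set of (1.1) at $z_0$. Thus (5.4) is the counterpart of the linearized system in [17, §5] with all multipliers taken into account.

**Remark 5.2.** Let $d=1$ in Theorem 5.2. A continuous branch of solutions on an interval, whose graph lies in $\mathcal Z$, is then differentiable outside a countable set. By the mean value inequality, any bound on its derivative is a Lipschitz constant for the branch. Differentiability almost everywhere would not give this conclusion.

**6. A solution that is nowhere upper Lipschitz.** We now show that the curvature hypothesis cannot be removed from Theorems 4.1 and 5.1. The construction adapts the spiral iteration of Nash [14].

**Theorem 6.1.** *There are a closed convex set $Q\subset\mathbb R^5$ and an affine mapping $F:\mathbb R^4\to\mathbb R^4$ such that, with $G(x,u):=(x,u)$, the following holds for every $u\in(0,1)$. The set $K(u)$ is convex with $C^2$ boundary, problem* (1.1) *has exactly one solution $x(u)$, and $(x(u),u)\in\mathcal Z$, but*

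$$\limsup_{u'\to u}\frac{|x(u')-x(u)|}{|u'-u|}=+\infty.$$

**Proof.** *Step 1. The iteration.* We construct smooth curves $f_k:[0,1]\to\mathbb R^3$ with $f_k'\ne0$, and smooth functions $\Phi_k$ on $\mathbb R^3\times[0,1]$, such that:

- the function $\Phi_k(y,u)+\frac12|y|^2$ is jointly convex;
- $\Phi_k(y,u)=\frac12|y-f_k(u)|^2$ on a tube $T_k:=\{(y,u):|y-f_k(u)|<\rho_k\}$.

Start with $f_0(u):=(u,0,0)$, $\Phi_0:=\frac12|y-f_0(u)|^2$, and $\rho_0:=1$. Fix a smooth function $\chi$ on $\mathbb R^3$ that equals $1$ on $\mathbb B$ and vanishes outside $2\mathbb B$. Put $\varepsilon_k:=\varepsilon_0/\sqrt{k+1}$, where $\varepsilon_0\in(0,1/2]$ is chosen below.

Given $f_k$ and $\Phi_k$, let $s(u):=|f_k'(u)|$. Take a smooth orthonormal frame $n_1(u),n_2(u)$ of $f_k'(u)^\perp$, and put

$$e(\theta,u):=n_1(u)\cos\theta+n_2(u)\sin\theta,\qquad\Psi(a,\theta,u):=\chi(a)\big[\tfrac12\varepsilon_k^2-\varepsilon_k\langle a,e(\theta,u)\rangle\big].$$

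The Hessian of $\Psi$ in $(a,\theta)$ has norm at most $C_0\varepsilon_k$, where $C_0$ depends only on $\chi$. Choose $\varepsilon_0$ so that $C_0\varepsilon_0\le1/6$. For a large number $\omega$ define $a:=\omega(y-f_k(u))/s(u)$ and

$$f_{k+1}:=f_k+\varepsilon_k\omega^{-1}s\,e(\omega u,u),\qquad\Phi_{k+1}:=\Phi_k+\omega^{-2}s^2\,\Psi(a,\omega u,u).$$

The function changes only where $|a|\le2$, and this region lies in $T_k$ for large $\omega$. Where $|a|\le1$ we have $\Phi_{k+1}=\frac12|y-f_{k+1}(u)|^2$. We take $\rho_{k+1}:=\min s/(2\omega)$, so that $T_{k+1}\subset\{|a|<1\}$.

To check convexity, consider a direction $(h,p)$ and put $b:=h-pf_k'(u)$. On $\{|a|\le2\}$, the second derivatives of $\Phi_k$ and of $\Phi_{k+1}-\Phi_k$ in this direction are, respectively,

$$|b|^2\qquad\text{and}\qquad D^2_{(a,\theta)}\Psi\,\big((b,sp),(b,sp)\big),$$

up to errors $O(\omega^{-1})(|h|^2+p^2)$. Since $s^2p^2\le2|b|^2+2|h|^2$, the second derivative of $\Phi_{k+1}+\frac12|y|^2$ is at least

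$$\tfrac12(|b|^2+|h|^2)-O(\omega^{-1})(|h|^2+p^2).$$

This is nonnegative for large $\omega$, because $\min s>0$. Elsewhere the Hessian is unchanged, so convexity is preserved.

*Step 2. The limit.* We have $f_{k+1}'=f_k'+\varepsilon_ks\,\partial_\theta e+O(\omega^{-1})$, where $\partial_\theta e$ is a unit vector orthogonal to $f_k'$. Thus $|f_{k+1}'|\ge(1+\varepsilon_k^2/4)|f_k'|$ for large $\omega$. Since $\sum\varepsilon_k^2=\infty$, it follows that $m_k:=\min|f_k'|\to\infty$.

Before fixing $\omega$ at stage $k$, choose $t_k\in(0,2^{-k})$ such that

$$|f_k(u')-f_k(u)|\ge\tfrac12m_k|u'-u|\quad\text{whenever }|u'-u|\le t_k.$$

Then take $\omega$ so large that, in addition, $|f_{k+1}-f_k|\le2^{-k-1}\min_{i\le k}t_i$, and that $\Phi_{k+1}-\Phi_k$ and its $y$-gradient are bounded by $2^{-k}$. Both sequences converge uniformly, say $f_k\to f$ and $\Phi_k\to\Phi$, and $|f-f_k|\le t_k$. For $u\in(0,1)$ and large $k$,

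$$|f(u+t_k)-f(u)|\ge(\tfrac12m_k-2)\,t_k. \tag{6.1}$$

The $y$-Hessian of $\Phi_{k+1}-\Phi_k$ has norm at most $C_0\varepsilon_k$ and is supported in the shell $\{1\le|a|\le2\}$. The shells of different stages are disjoint, and $\varepsilon_k\to0$. Hence the $y$-Hessians converge uniformly, and

$$\Phi(\cdot,u)\in C^2,\qquad\|\nabla_y^2\Phi-I\|\le\tfrac16,\qquad\nabla_y\Phi(f(u),u)=0. \tag{6.2}$$

Moreover, $\Phi+\frac12|y|^2$ is continuous and jointly convex.

*Step 3. The variational inequality.* For $x=(y,t)$ put

$$Q:=\{(y,t,u):0\le u\le1,\ t\ge\Phi(y,u)+\tfrac12|y|^2\},\qquad F(y,t):=(y,-1).$$

For $u\in(0,1)$ the slice $K(u)\times\{u\}$ contains interior points of $Q$, so (2.1) holds at all of its points. At a boundary point of $K(u)$ the normal cone is $\mathbb R_+(y+g,-1)$, where $g:=\nabla_y\Phi(y,u)$. Hence the solutions are the boundary points with $g=0$. By (6.2) there is exactly one, namely the boundary point $x(u)$ with $y=f(u)$.

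It remains to verify (2.6). At interior points of $K(u)$ the distance in (2.6) is $|F|\ge1$. At boundary points near $x(u)$ we have, for every $\mu\ge0$,

$$|g|\le|y-\mu(y+g)|+|1-\mu||y+g|\le C\,|F(y,t)-\mu(y+g,-1)|.$$

By (6.2) we also have $|x-x(u)|\le C|y-f(u)|\le C|g|$ at these points. Thus $(x(u),u)\in\mathcal Z$. The last assertion of the theorem follows from (6.1). □

**Remark 6.1.** For each fixed $u$, this problem is the optimality condition for minimizing $t-\frac12|y|^2$ under one $C^2$ inequality constraint with nonzero gradient. The strong second order sufficient condition holds, with a modulus independent of $u$. So regularity of each individual problem does not suffice, and a hypothesis on the joint geometry, such as Definition 4.1, is needed. For general convex $Q$, Theorem 3.1 still gives the rate $o(|u-u_0|^{1/2})$ outside a $(d-1)$-rectifiable set. We have not determined the best Hölder exponent that holds almost everywhere in that generality.

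**References**

[1] Alberti, G., L. Ambrosio. 1999. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* **230** 259–316.

[2] Benko, M., H. Gfrerer, J. V. Outrata. 2019. Stability analysis for parameterized variational systems with implicit constraints. arXiv:1902.07464.

[3] Benko, M., R. T. Rockafellar. 2026. Variational sufficiency and solution stability in optimization. arXiv:2602.18796.

[4] Bonnans, J. F., A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*. Springer, New York.

[5] van den Dries, L., C. Miller. 1996. Geometric categories and o-minimal structures. *Duke Math. J.* **84** 497–540.

[6] Drusvyatskiy, D., A. D. Ioffe, A. S. Lewis. 2016. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** 513–534.

[7] Facchinei, F., J.-S. Pang. 2003. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York.

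[8] Gfrerer, H., B. S. Mordukhovich. 2019. Second-order variational analysis of parametric constraint and variational systems. *SIAM J. Optim.* **29** 423–453.

[9] Ioffe, A. D. 2007. A Sard theorem for tame set-valued mappings. *J. Math. Anal. Appl.* **335** 882–901.

[10] Mestres, P., A. Allibhoy, J. Cortés. 2023. Regularity properties of optimization-based controllers. arXiv:2311.13167.

[11] Mignot, F. 1976. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* **22** 130–185.

[12] Mordukhovich, B. S., T. T. A. Nghia, D. T. Pham. 2017. Full stability of general parametric variational systems. arXiv:1708.06631.

[13] Mordukhovich, B. S., M. E. Sarabi. 2019. Criticality of Lagrange multipliers in variational systems. *SIAM J. Optim.* **29** 1524–1557.

[14] Nash, J. 1954. $C^1$ isometric imbeddings. *Ann. of Math.* **60** 383–396.

[15] Rockafellar, R. T., R. J.-B. Wets. 1998. *Variational Analysis*. Springer, New York.

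[16] Shapiro, A. 1994. Existence and differentiability of metric projections in Hilbert spaces. *SIAM J. Optim.* **4** 130–141.

[17] Shapiro, A. 2005. Sensitivity analysis of parameterized variational inequalities. *Math. Oper. Res.* **30** 109–126.

[18] Spingarn, J. E., R. T. Rockafellar. 1979. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** 425–430.

[19] Whitney, H. 1935. A function not constant on a connected set of critical points. *Duke Math. J.* **1** 514–517.

[20] Yen, N. D. 1995. Hölder continuity of solutions to a parametric variational inequality. *Appl. Math. Optim.* **31** 245–255.

[21] Zajíček, L. 1978. On the points of multiplicity of monotone operators. *Comment. Math. Univ. Carolin.* **19** 179–189.

[22] Zajíček, L. 2014. Gâteaux and Hadamard differentiability via directional differentiability. *J. Convex Anal.* **21** 703–713.
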